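# Power spectrum and form factor in arbitrary stationary spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The form factor approximation asserts that, at low frequencies, the power spectrum of eigenlevel displacements is fixed by two-point correlations. We determine its status for all stationary spectra of unit density, with both statistics averaged over a frequency band. Our main result is an inequality, with an absolute constant, that bounds either statistic by the other. It shows that a form factor of order $\tau^\alpha$ is equivalent to a power spectrum of order $\omega^{\alpha-2}$ for $0<\alpha<3$. This range is sharp at both ends. Within it, the form factor fixes the logarithmically averaged amplitude at the Wigner–Dyson exponent $\alpha=1$ and at no other exponent. In the Poisson class even the exponent is undetermined: an ergodic spectrum can have exactly Poissonian pair correlations while the variance of its $L$-th level is finite and grows almost as $L^2$. Under a Lindeberg-type condition on rare density fluctuations, the approximation is asymptotically exact for all $0\le\alpha<3$. This extends the factor two found for truncated random diagonal matrices to all compressible spectra obeying that condition. On the Riemann hypothesis, it also gives the band-averaged $1/f$ law for every local limit of the zeta zeros.

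## 1. Introduction

Statistical indicators of unfolded spectra fall into two groups. Some, like the number variance and the form factor, depend on the two-point correlation function alone. Others follow individual *ordered* eigenlevels and involve correlation functions of all orders. The best known long-range indicator of the second kind is the power spectrum, introduced by Odlyzko [1] and by Relaño et al. [2]. It is expected to display $1/f$ noise in the Wigner–Dyson class and $1/f^2$ noise in the Poisson class. Intermediate exponents have been reported for systems with mixed classical dynamics [3].

**Definition 1.1.** A *stationary spectrum* is a point process $\xi$ on $\mathbb R$, degeneracies allowed, whose law is translation invariant and whose counting function $N(t)=\xi((0,t])$ satisfies $N(t)/t\to1$ almost surely. Let $(s_k)$ be its stationary sequence of spacings, seen from a typical level. Put $\varepsilon_\ell=s_1+\dots+s_\ell$ and $v_\ell={\rm var}[\varepsilon_\ell]$. The power spectrum of a truncated sequence of length $L$ is [8]
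$$
S_L(\omega)=\frac1L\Big\langle\Big|\sum_{\ell=1}^L(\varepsilon_\ell-\ell)\,e^{i\omega\ell}\Big|^2\Big\rangle , \tag{1.1}
$$
where angular brackets denote expectation. ■

We write $e(x)=e^{2\pi ix}$ and $\hat\phi(\sigma)=\int\phi(x)e(-\sigma x)\,dx$.

**Definition 1.2.** If $\langle N(1)^2\rangle<\infty$, the *form factor* is the symmetric measure $\mathsf K$ such that, for all test functions $\phi$,
$$
\Big\langle\Big|\int\phi\,d\xi-\int\phi\,dx\Big|^2\Big\rangle=\int|\hat\phi|^2\,d\mathsf K . \tag{1.2}
$$
If $v_1<\infty$, the *spacing spectrum* $\mathsf F$ is the $1$-periodic measure with Fourier coefficients ${\rm cov}(s_0,s_k)$, to which we add a unit atom at each nonzero integer. Densities, when they exist, are denoted $K(\tau)$ and $F(\tau)$. The band averages are
$$
\bar K(\tau)=\frac{\mathsf K([-\tau,\tau])}{2\tau},\qquad \bar F(\tau)=\frac{\mathsf F([-\tau,\tau])}{2\tau}. \tag{1.3}
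$$
Asymptotic statements about $\bar K$ or $\bar F$ refer to $\tau\to0$ and include the existence of the measure concerned. ■

**Remark 1.3.** For long sequences, $4\sin^2(\omega/2)S_L(\omega)$ approaches $F(\omega/2\pi)$ plus a truncation term $v_L/L$, see Lemma 2.1. Thus $\mathsf F$ is the regularized power spectrum, and $\bar F\asymp\tau^\alpha$ with $\alpha\ge0$ means $1/f^{2-\alpha}$ noise. The added atoms play no role in (1.3) for $\tau<1$. ■

The *form factor approximation* [4,5] is the heuristic relation $\omega^2S(\omega)\approx K(\omega/2\pi)$ for $\omega\ll1$. Its band-averaged version reads
$$
\bar F(\tau)\approx\bar K(\tau). \tag{1.4}
$$
The approximation has been disputed, and the dispute has been conducted on solvable models. For the classical random matrix ensembles it gives the leading $1/f$ term but misses corrections [6,7,9]. For random diagonal matrices, Riser and Kanzieper [8] showed that it holds for complete spectra and is off by a factor two for heavily truncated ones. Solvable models cannot tell whether the form factor *forces* the behavior of the power spectrum. That is the relevant question for an actual system, where two-point information is often all that is available.

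This paper answers the question for arbitrary stationary spectra. No mixing, ergodicity or higher moments are assumed unless stated.

In Section 2 we show that $\mathsf K$ and $\mathsf F$ are the same statistic, computed for a spectral staircase and for its mirror image.

In Section 3 we prove that, with an absolute constant $C$,
$$
\mathsf F([-\tau,\tau])\le C\int\min\Big(\frac{\tau}{|\sigma|},\frac{\tau^4}{\sigma^4}\Big)\,\mathsf K(d\sigma), \tag{1.5}
$$
and the same with $\mathsf K$ and $\mathsf F$ interchanged (Theorem 3.3). The inequality and its proof have three consequences.

1. For $0<\alpha<3$, one has $\bar K\asymp\tau^\alpha$ if and only if $\bar F\asymp\tau^\alpha$ (Theorem 3.5).
2. For $0\le\alpha<3$, a Lindeberg-type condition turns $\bar K\sim c\tau^\alpha$ into $\bar F\sim c\tau^\alpha$ (Theorem 3.7).
3. For $\alpha=1$, the logarithmically averaged amplitudes agree with no further condition (Theorem 3.8).

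Applications to truncated sequences and to the Riemann zeros close that section.

In Section 4 we show that these statements are sharp. An upper bound of order $\tau^\alpha$ need not pass from $\bar K$ to $\bar F$ when $-1<\alpha\le0$ or $\alpha\ge3$. The amplitude is undetermined for every $\alpha\in(0,3)$ other than $1$.

Several ingredients have a history. Equality of the spectra of counts and of intervals at zero frequency is classical for weakly dependent sequences [10], as is the equivalence of the corresponding functional limit theorems [11]. Long-range dependence of counts and of intervals are known to be different properties [12]. Expansions of the form factor in powers of the displacements, including the $\tau^4$ term, appear in [13]; see [14] for perturbed lattices and hyperuniformity exponents. The inversion in Section 2 belongs to Palm theory [15,16]. The use of monotonicity in Lemma 3.1 is in the spirit of LeVeque's inequality [17]. To our knowledge, the inequality (1.5) and the resulting classification are new.

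## 2. Power spectrum and form factor as dual statistics

### 2.1. Power spectrum of long sequences

**Lemma 2.1.** *If $v_1<\infty$ and $w$ is smooth and $2\pi$-periodic, then*
$$
\lim_{L\to\infty}\int_{-\pi}^{\pi}w(\omega)\Big[4\sin^2(\omega/2)S_L(\omega)-\frac{v_L}{L}\Big]\frac{d\omega}{2\pi}=\int_{(-1/2,1/2]}w(2\pi\sigma)\,\mathsf F(d\sigma).
$$

*Proof.* With $z=e^{i\omega}$, summation by parts gives
$$
(1-z)\sum_{\ell=1}^L(\varepsilon_\ell-\ell)z^\ell=\sum_{k=1}^L(s_k-1)z^k-z^{L+1}(\varepsilon_L-L).
$$
Take the mean square and divide by $L$. The first term produces the Fejér mean of $\mathsf F$, and the second produces $v_L/L$. The Fourier coefficients of $w$ are summable, so the integrated cross term is $O(\sqrt{v_1v_L}/L)$. It tends to zero by the mean ergodic theorem. □

### 2.2. Exchanging energies and level numbers

It is convenient to enlarge the class of spectra. We call a stationary nonnegative random measure $\xi$ *unfolded* if $N(t)/t\to1$ almost surely. The ergodic theorem then gives $\langle N(t)\rangle=t$. Put $N(t)=-\xi((t,0])$ for $t<0$, and $D(t)=N(t)-t$.

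If $\langle N(1)^2\rangle<\infty$, Eq. (1.2) again defines $\mathsf K$. It satisfies $\mathsf K([-x,x])=O(x)$ as $x\to\infty$ [16, Section 8.2], and the number variance equals
$$
\Sigma^2(t)=\langle D(t)^2\rangle=\int\frac{\sin^2(\pi t\sigma)}{\pi^2\sigma^2}\,\mathsf K(d\sigma). \tag{2.1}
$$
The mean ergodic theorem excludes an atom at the origin. If $\bar K=O(\tau^\alpha)$ with $\alpha\ge0$, then $\mathsf K([-x,x])\le Cx^{1+\alpha}$ for all $x>0$. Hence, for every nonincreasing $\psi\ge0$,
$$
\int\psi(|\sigma|)\,\mathsf K(d\sigma)\le C\int_0^\infty\psi(x)\,x^\alpha dx. \tag{2.2}
$$
The dilated measure $\xi_r$, with counting function $N(rt)/r$, is also unfolded. Its form factor is $\mathsf K_r(A)=\mathsf K(A/r)$.

**Definition 2.2 (Dual measure).** Let $\xi^\circ$ be the image of Lebesgue measure under $N$, so that $\int\phi\,d\xi^\circ=\int\phi(N(t))\,dt$. Let $\theta_y$ move the origin to $y$. Put
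$$
\rho=\xi\big((-\tfrac12,\tfrac12]\big),\qquad y_0=\int_{-1/2}^{1/2}N(u)\,du .
$$
The dual $\xi^*$ is the random measure whose law is given by
$$
\langle G(\xi^*)\rangle=\langle\rho\,G(\theta_{y_0}\xi^\circ)\rangle \tag{2.3}
$$
for measurable $G\ge0$. Its counting function is denoted $N^*$. ■

**Lemma 2.3.** *Let $\xi$ be unfolded.*

*(i) The dual $\xi^*$ is stationary and unfolded. In law, $\xi^{**}=\xi$ and $(\xi_r)^*=(\xi^*)_r$.*

*(ii) For all $t,\ell>0$,*
$$
\langle(N^*(\ell)-t)_+\rangle=\langle(\ell-N(t))_+\rangle . \tag{2.4}
$$

*(iii) If $\xi$ is a stationary spectrum with $v_1<\infty$, the form factor of $\xi^*$ is $\mathsf F$. For integer $\ell\ge0$ and $0\le u<1$, its number variance is*
$$
\Sigma_*^2(\ell+u)=(1-u)v_\ell+uv_{\ell+1}+u(1-u). \tag{2.5}
$$

*Proof.* The function $y(x)=\int_{-1/2}^{1/2}N(x+u)\,du$ is absolutely continuous, has derivative $\xi((x-\frac12,x+\frac12])$, and satisfies $y(x)/x\to1$. The process $x\mapsto y'(x)\,G(\theta_{y(x)}\xi^\circ)$ is stationary. A change of variables and the ergodic theorem give
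$$
\langle G(\xi^*)\rangle=\Big\langle\lim_{T\to\infty}\frac1T\int_0^TG(\theta_y\xi^\circ)\,dy\Big\rangle \tag{2.6}
$$
whenever $G\ge0$ is locally bounded along translation orbits. In words, $\xi^*$ is $\xi^\circ$ seen from a uniformly chosen point.

(i) Stationarity, unit density and compatibility with dilations follow from (2.6). That formula also shows that translation-invariant functionals have the same mean for $\xi^*$ as for $\xi^\circ$. Apply it twice and use that $\xi^{\circ\circ}$ is a translate of $\xi$. This gives $\xi^{**}=\xi$.

(ii) Consider the planar region $\{(x,y):N(x)>y,\ N(x+t)\le y+\ell\}$. Its vertical sections have length $(\ell-\xi((x,x+t]))_+$. Its horizontal sections have length $(\xi^\circ((y,y+\ell])-t)_+$. In the region, $N(x)-\ell\le y<N(x)$, so $y/x\to1$. Its area per unit length is therefore the same along both axes, and (2.4) follows from (2.6).

(iii) For a spectrum, $\xi^\circ$ places consecutive spacings at consecutive integers. Hence $\xi^*=\sum_ks_k\delta_{k-U}$, with $U$ uniform on $(0,1)$ and independent of $(s_k)$. Write $s_k=(s_k-1)+1$. The two parts are orthogonal. The first contributes the periodic part of $\mathsf F$, and the second contributes the atoms. Conditioning on $U$ gives (2.5). □

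From now on, $\mathsf F$ denotes the form factor of $\xi^*$ for any unfolded $\xi$.

## 3. Stationary spectra: Status of the form factor approximation

### 3.1. Comparison of the two statistics

Macroscopic density fluctuations will be measured by
$$
p_\delta(t)=\Big\langle\Big(\frac{|D(t)|}{t}-\delta\Big)_+\Big\rangle,\qquad 0<\delta\le1 .
$$
Because $N$ is monotone, a deviation of size $m$ persists over a distance of order $m$. It must then be visible at frequencies below $1/m$. The next lemma makes this precise. In particular, (3.3) bounds a truncated *fourth* moment by the form factor.

**Lemma 3.1.** *Let $\xi$ be unfolded, with $\langle N(1)^2\rangle<\infty$. For all $t,m>0$,*
$$
\big\langle(|D(t)|-m)_+^2\big\rangle\le C\int\frac{\min(t+m,|\sigma|^{-1})^2}{(1+m|\sigma|)^4}\,\mathsf K(d\sigma), \tag{3.1}
$$
$$
p_\delta(t)\le C_\delta\int\frac{\mathsf K(d\sigma)}{(1+t|\sigma|)^4}. \tag{3.2}
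$$
*For $|t|\le3$ and $0<\eta\le1$,*
$$
\big\langle\min(|D(t)|,\eta)^4\big\rangle\le CQ_\eta,\qquad Q_\eta=\int\min(1,\sigma^{-2})\min(\eta^2,\sigma^{-2})\,\mathsf K(d\sigma). \tag{3.3}
$$
*The constants do not depend on $\xi$. Finally,*
$$
\begin{aligned}
\langle(\ell-N(t))_+\rangle&\le4\ell\,p_{1/4}(t) &&\text{if } t\ge2\ell,\\
\langle(N(t)-\ell)_+\rangle&\le2t\,p_1(\ell/2) &&\text{if } \ell\ge4t .
\end{aligned} \tag{3.4}
$$

*Proof.* Rescale a fixed smooth probability density so that it is supported in $(-m/2,m/2)$. Let $f_+$ and $f_-$ be its convolutions with the indicators of $[-m/2,t+m/2]$ and $[m/2,t-m/2]$, the latter possibly empty. Then $f_-\le\mathbf 1_{(0,t]}\le f_+$ and $|\int f_\pm-t|\le m$. With $X_\pm=\int f_\pm d\xi-\int f_\pm dx$, positivity of $\xi$ gives
$$
X_--m\le D(t)\le X_++m .
$$
So $(|D(t)|-m)_+^2\le X_+^2+X_-^2$. Since $|\hat f_\pm(\sigma)|\le C\min(t+m,|\sigma|^{-1})(1+m|\sigma|)^{-2}$, Eq. (1.2) yields (3.1).

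For (3.2), use $(x-2m)_+\le(x-m)_+^2/m$ with $m=\delta t/2$.

The left side of (3.3) equals $\int_0^\eta4m^3\,{\rm Prob}(|D(t)|>m)\,dm$. Bound the probability by $4m^{-2}\langle(|D(t)|-m/2)_+^2\rangle$ and apply (3.1). It remains to note that
$$
\int_0^\eta\frac{m\,dm}{(1+m|\sigma|)^4}\le C\min(\eta^2,\sigma^{-2}).
$$

The first line of (3.4) holds because $N(t)<\ell$ implies $|D(t)|/t>1/2$. For the second, the function $x\mapsto(x-\ell)_+$ is superadditive on $[0,\infty)$, and $(0,\ell/2]$ contains at least $\ell/4t$ disjoint intervals of length $t$. Thus
$$
\frac{\ell}{4t}\langle(N(t)-\ell)_+\rangle\le\langle(N(\ell/2)-\ell)_+\rangle\le\frac\ell2\,p_1(\ell/2).\qquad\square
$$

**Proposition 3.2.** *Let $\xi$ be unfolded, with $\langle N(1)^2\rangle<\infty$. Let $0<\eta\le1$ and $\delta=\eta/16$, and suppose that $P_\delta=\int_\delta^\infty p_\delta(t)\,dt$ is finite. Then $\mathsf F$ exists, and every $\phi\in C_c^\infty(-1,1)$ satisfies*
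$$
\Big|\,\|\hat\phi\|_{L^2(\mathsf F)}-\|\hat\phi\|_{L^2(\mathsf K)}\Big|^2\le C_\phi\big(Q_\eta+\eta^{-2}P_\delta\big). \tag{3.5}
$$

*Proof.* With $\rho$ and $y_0=\int_{-1/2}^{1/2}D(u)\,du$ as in Definition 2.2, put
$$
X=\int\phi\,d\xi-\int\phi\,du,\qquad Y=\int\phi(N(u)-y_0)\,du-\int\phi\,du .
$$
By (1.2) and (2.3), the two squared norms in (3.5) are $\langle\rho|Y|^2\rangle$ and $\langle|X|^2\rangle$. By the triangle inequality it suffices to bound $\langle|\sqrt\rho\,Y+X|^2\rangle$. Let $\mathcal A$ be the event that $|D(u)|\le\eta$ for all $|u|\le3$.

*Contribution of $\mathcal A$.*—Integration by parts gives $X=-\int\phi'(u)(D(u)-y_0)\,du$. Therefore
$$
X+Y=\int\Big[\phi\big(u+D(u)-y_0\big)-\phi(u)-\phi'(u)\big(D(u)-y_0\big)\Big]du .
$$
On $\mathcal A$ we have $N(3)-y_0\ge1$ and $N(-3)-y_0\le-1$. By monotonicity the integrand vanishes for $|u|\ge3$. Taylor's formula and the Cauchy–Schwarz inequality give
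$$
|X+Y|^2\le C_\phi\int_{-3}^3\min(|D(u)|,\eta)^4\,du .
$$
Also $|\rho-1|\le2\eta$ on $\mathcal A$, so that $|\sqrt\rho\,Y+X|\le\sqrt3\,|X+Y|+2\eta|X|$. Since $|\hat\phi|^2\le C_\phi\min(1,\sigma^{-4})$, we have $\eta^2\langle|X|^2\rangle\le C_\phi Q_\eta$. Together with (3.3), this bounds the contribution of $\mathcal A$ by $C_\phi Q_\eta$.

*Contribution of $\mathcal A^c$.*—Let $M=\xi((-1,1])$ and $M^\circ=\xi^\circ((y_0-1,y_0+1])$. Then $\rho\le M$, $|X|\le C_\phi(1+M)$ and $|Y|\le C_\phi(1+M^\circ)$. The contribution is thus at most
$$
C_\phi\Big\{{\rm Prob}(\mathcal A^c)+\langle(M-8)_+^2\rangle+\langle\rho\,(M^\circ-4)_+^2\rangle\Big\}.
$$
By (3.4),
$$
\langle(M-8)_+^2\rangle=2\int_8^\infty\langle(N(2)-\ell)_+\rangle\,d\ell\le CP_\delta .
$$
By (2.3), (2.4) and (3.4),
$$
\langle\rho\,(M^\circ-4)_+^2\rangle=\langle(N^*(2)-4)_+^2\rangle=2\int_4^\infty\langle(2-N(t))_+\rangle\,dt\le CP_\delta .
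$$
The last bound also shows that $\mathsf F$ exists.

Finally, suppose that $|D(u)|>\eta$ for some $u\in[0,3]$. If $D(u)>\eta$, monotonicity gives $D\ge\eta/2$ on $[u+\eta/4,u+\eta/2]$. If $D(u)<-\eta$, then $u>\eta$ and $D\le-\eta/2$ on $[u-\eta/2,u-\eta/4]$. In both cases
$$
\int_\delta^4\Big(\frac{|D(t)|}t-\delta\Big)_+dt\ge\frac{\eta\delta}4 .
$$
Negative $u$ are treated in the same way. Markov's inequality gives ${\rm Prob}(\mathcal A^c)\le C\eta^{-2}P_\delta$. □

**Theorem 3.3.** *Let $W(x)=\min(|x|^{-1},x^{-4})$. There is an absolute constant $C$ such that, for every stationary spectrum and every $\tau>0$,*
$$
\mathsf F([-\tau,\tau])\le C\int W(\sigma/\tau)\,\mathsf K(d\sigma),\qquad
\mathsf K([-\tau,\tau])\le C\int W(\sigma/\tau)\,\mathsf F(d\sigma). \tag{3.6}
$$
*In each inequality, if the measure on the right exists and the integral is finite, then the measure on the left exists.*

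*Proof.* We prove this for all unfolded measures. By dilation we may take $\tau=1$. Apply Proposition 3.2 with $\eta=1$ and a fixed $\phi$ such that $|\hat\phi|\ge1$ on $[-1,1]$. Both $Q_1$ and $\|\hat\phi\|^2_{L^2(\mathsf K)}$ are at most $C\int W\,d\mathsf K$. Integrating (3.2) over $t\ge1/16$ gives the same bound for $P_{1/16}$. This proves the first inequality. The second is the first one applied to $\xi^*$. □

**Remark 3.4.** The theorem applies to a single deterministic sequence. Take any $n$ ordered levels on a circle of length $n$, with cyclic spacings $s_\ell$. Extend them periodically and shift them at random. Then (3.6) gives, for every integer $M\ge1$,
$$
\sum_{k=1}^{M}\Big|\sum_{\ell=1}^ns_\ell\,e(k\ell/n)\Big|^2\le C\sum_{k\ge1}W(k/M)\,\Big|\sum_{\ell=1}^ne(k\varepsilon_\ell/n)\Big|^2 .\qquad\blacksquare
$$

### 3.2. Exponent of the power spectrum

**Theorem 3.5.** *Let $0<\alpha<3$. For every stationary spectrum,*
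$$
\bar K=O(\tau^\alpha)\iff\bar F=O(\tau^\alpha),\qquad\quad \bar K\asymp\tau^\alpha\iff\bar F\asymp\tau^\alpha .
$$
*Under any of these conditions, the truncation term $v_L/L$ tends to zero.*

*Proof.* The integral $\int_0^\infty W(x)x^\alpha dx$ converges for $0<\alpha<3$. The first equivalence thus follows from (3.6) and (2.2).

Suppose that $\bar K\asymp\tau^\alpha$, so that $\bar F=O(\tau^\alpha)$. In the second inequality of (3.6), frequencies with $|\sigma|\notin[\tau/A,A\tau]$ contribute at most $C(A^{-\alpha}+A^{\alpha-3})\tau^{1+\alpha}$. For a large fixed $A$ this is less than half of the left side. Hence $\mathsf F([-A\tau,A\tau])\ge c\tau^{1+\alpha}$ for some $c>0$. The converse is symmetric.

The last claim follows from (2.1) and (2.2) applied to $\xi^*$, since $v_L=\Sigma_*^2(L)$. □

### 3.3. Amplitude of the power spectrum

We say that a spectrum satisfies the *Lindeberg condition* $({\rm L}_\alpha)$ if
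$$
\int_r^\infty p_\delta(t)\,dt=o(r^{-\alpha})\quad\text{as } r\to\infty,\ \text{for every }\delta\in(0,1]. \tag{3.7}
$$

**Remark 3.6.** The condition is weak. If $\bar K=O(\tau^\alpha)$ with $0<\alpha<3$, then (3.2) already gives (3.7) with $O$ in place of $o$. For $\alpha=0$ it only asks that $p_\delta$ be integrable.

Since $p_\delta(t)\le\delta^{1-q}t^{-q}\langle|D(t)|^q\rangle$ for $q\ge1$, the condition holds whenever $\langle|D(t)|^q\rangle=O(t^{q/2})$ for some $q>2+2\alpha$. This moment bound survives independent superposition of spectra and independent removal of levels. ■

**Theorem 3.7.** *Let $0\le\alpha<3$ and $c>0$. If a stationary spectrum satisfies $\bar K\sim c\tau^\alpha$ and $({\rm L}_\alpha)$, then $\bar F\sim c\tau^\alpha$.*

*Proof.* Apply Proposition 3.2 to $\xi_r$ and multiply by $r^{1+\alpha}$. For this measure,
$$
P_\delta=\frac1r\int_{\delta r}^\infty p_\delta(t)\,dt=o(r^{-1-\alpha}).
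$$
By (2.2),
$$
r^{1+\alpha}Q_\eta\le C\int_0^\infty\min(1,x^{-2})\min(\eta^2,x^{-2})\,x^\alpha dx .
$$
The right side does not depend on $r$, and it tends to zero with $\eta$ because $\alpha<3$.

The measures $r^{1+\alpha}\mathsf K_r$ converge vaguely to $\mu=c(1+\alpha)|\sigma|^\alpha d\sigma$, with uniformly polynomial growth. Letting $r\to\infty$ and then $\eta\to0$, we obtain
$$
r^{1+\alpha}\int|\hat\phi|^2d\mathsf F_r\to\int|\hat\phi|^2d\mu .
$$
Changing $r$ by a constant factor extends this to all $\phi\in C_c^\infty(\mathbb R)$.

Fix $\phi$ with $\hat\phi\ne0$ on $[-1,1]$, and polarize between $\phi$ and its translates. The Fourier transforms of the finite measures $r^{1+\alpha}|\hat\phi|^2\mathsf F_r$ then converge pointwise to that of $|\hat\phi|^2\mu$. By Lévy's continuity theorem the measures converge weakly. Hence $r^{1+\alpha}\mathsf F_r([-1,1])\to2c$, which is the claim. □

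*Wigner–Dyson class.*—At $\alpha=1$, an exact conservation law makes the Lindeberg condition unnecessary for logarithmic averages.

**Theorem 3.8.** *Let a stationary spectrum satisfy $\bar K=O(\tau)$. Then*
$$
\int_{|\sigma|>\tau}\frac{\mathsf F(d\sigma)}{\sigma^2}=\int_{|\sigma|>\tau}\frac{\mathsf K(d\sigma)}{\sigma^2}+O(1). \tag{3.8}
$$
*In particular, $\bar K\sim c\tau$ and $\bar F\sim c'\tau$ force $c=c'$. If $({\rm L}_1)$ also holds, then*
$$
\lim_{L\to\infty}\Big(\frac1L\int_0^L\Sigma^2(t)\,dt-\frac1L\sum_{\ell=1}^Lv_\ell\Big)=\frac16 . \tag{3.9}
$$

*Proof.* Define $\Phi(t,\ell)=\langle(\ell-N(t))_+\rangle-(\ell-t)_+$. It equals $\langle(\ell-N(t))_+\rangle$ for $\ell\le t$ and $\langle(N(t)-\ell)_+\rangle$ for $\ell\ge t$. By (2.4), the same construction for $\xi^*$ gives $\Phi$ with its arguments interchanged. The two variances are therefore the marginals of one nonnegative kernel:
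$$
\Sigma^2(t)=2\int_0^\infty\Phi(t,\ell)\,d\ell,\qquad\Sigma_*^2(\ell)=2\int_0^\infty\Phi(t,\ell)\,dt .
$$
When both are integrated over $(0,r)$, the square $(0,r)^2$ cancels in the difference. With $\mathcal Q=\{\min(t,\ell)<1<\max(t,\ell)\}$,
$$
\frac1r\Big|\int_0^r(\Sigma^2-\Sigma_*^2)\,dt\Big|\le2\iint_{\mathcal Q}r\,\Phi(rt,r\ell)\,dt\,d\ell . \tag{3.10}
$$

By (3.1) and (2.2), $\langle(|D(t)|-m)_+^2\rangle\le C\log(2+t/m)$. Hence
$$
\Phi(t,\ell)\le\big\langle(|D(t)|-|t-\ell|)_+\big\rangle\le\frac{C}{|t-\ell|}\log\Big(2+\frac{t}{|t-\ell|}\Big).
$$
We use this for $1/4<t/\ell<4$. Elsewhere, (3.4) and the bound $p_\delta(t)\le C_\delta t^{-2}$ from (3.2) give
$$
\Phi(t,\ell)\le C\,\frac{\min(t,\ell)}{\max(t,\ell)^2}.
$$
The resulting majorant is homogeneous of degree $-1$ and integrable over $\mathcal Q$. So (3.10) is bounded in $r$.

By (2.1) and (2.2),
$$
\frac1r\int_0^r\Sigma^2dt=\int\Big(1-\frac{\sin2\pi r\sigma}{2\pi r\sigma}\Big)\frac{\mathsf K(d\sigma)}{2\pi^2\sigma^2}=\int_{|\sigma|>1/r}\frac{\mathsf K(d\sigma)}{2\pi^2\sigma^2}+O(1).
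$$
The same holds for $\Sigma_*^2$ and $\mathsf F$, because $\bar F=O(\tau)$ by Theorem 3.5. This proves (3.8). If $\bar K\sim c\tau$, its right side is asymptotic to $4c\log(1/\tau)$, which gives the claim about amplitudes.

Now assume $({\rm L}_1)$. Consider the part of $\mathcal Q$ where $\delta\le t\le1/\delta$, $\ell\le1/\delta$ and $|t-\ell|\ge\delta t$. There $r\Phi(rt,r\ell)\le r^2t\,p_\delta(rt)$, whose integral tends to zero. The integral of the majorant over the rest of $\mathcal Q$ tends to zero with $\delta$. Hence (3.10) tends to zero. Finally, (2.5) gives
$$
\int_0^L\Sigma_*^2\,dt=\sum_{\ell=1}^Lv_\ell-\frac{v_L}2+\frac L6,
$$
and $v_L=o(L)$. □

Equation (3.9) is an averaged, model-free form of the "1/6" formula of French, Mello and Pandey [18]. The unaveraged formula was proven for the unitary class by Tian, Riser and Kanzieper [19].

### 3.4. Truncated sequences and Riemann zeros

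*Compressible spectra.*—The low-frequency laws found in [8] for heavily truncated random diagonal matrices do not require independence.

**Corollary 3.9.** *Let a stationary spectrum satisfy $\bar K\to\chi\in(0,\infty)$ and $({\rm L}_0)$. For fixed $\Omega>0$,*
$$
\lim_{L\to\infty}\omega^2S_L(\omega)\Big|_{\omega=\Omega/L}=2\chi\Big(1-\frac{\sin\Omega}\Omega\Big).
$$
*If $\omega_0\to0$ and $L\omega_0\to\infty$, then*
$$
\frac1{\omega_0}\int_{\omega_0}^{2\omega_0}\omega^2S_L(\omega)\,d\omega\to2\chi .
$$

*Proof.* Theorem 3.7 and Eq. (2.1) for $\xi^*$ give $v_\ell=\chi\ell+r_\ell$ with $r_\ell=o(\ell)$. By Theorem 2.9 of [8],
$$
S_L(\omega)=\frac1L\,{\rm Re}\sum_{\ell=1}^Lv_\ell\Big(\ell-L-\frac{1-z^{-L}}{1-z}\Big)z^\ell,\qquad z=e^{i\omega}.
$$
As computed there, the term $\chi\ell$ contributes
$$
\frac{\chi\,(2L+1)}{4L\sin^2(\omega/2)}\Big(1-\frac{\sin((L+1/2)\omega)}{(2L+1)\sin(\omega/2)}\Big),
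$$
which has both stated limits. The remainder is at most $2\sum_{\ell\le L}|r_\ell|=o(L^2)$. This proves the first claim.

For the second, $S_L\ge0$ allows us to replace the band by a weight $\omega_0^{-1}w(\omega/\omega_0)$ with $w\in C_c^\infty(0,\infty)$. Against this weight, $\omega^2z^j$ integrates to $O(\omega_0^2(1+|j|\omega_0)^{-3})$, and $\omega^2z^j/(1-z)$ integrates to $O(\omega_0(1+|j|\omega_0)^{-3})$. The remainder therefore contributes at most
$$
C\omega_0^2\sum_{\ell\ge1}\frac{|r_\ell|}{(1+\ell\omega_0)^3}+\frac CL\max_{\ell\le L}|r_\ell|\to0 .\qquad\square
$$

*Riemann zeros.*—Let $\xi^{(T)}$ consist of the points $(\gamma-E)\log T/2\pi$. Here $\gamma$ runs over the ordinates of nontrivial zeta zeros, with multiplicity, and $E$ is uniform on $[T,2T]$. We use two known facts.

- By Fujii's moment bound [20], the number of points in a fixed interval of length $t$ differs from $t$ with fourth moment at most $C\log^2(2+t)$, for large $T$. For each $t$ this is uniform over intervals within distance $\sqrt T$ of the origin.
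- By Montgomery's theorem [21], on the Riemann hypothesis the left side of (1.2) for $\xi^{(T)}$ tends to $\int|\sigma||\hat\phi|^2d\sigma$ whenever $\hat\phi\in C_c^\infty(-1,1)$.

**Corollary 3.10.** *Assume the Riemann hypothesis. Every weak limit point of $\xi^{(T)}$ as $T\to\infty$ is a stationary spectrum that satisfies $\bar F\sim\tau/2$ and (3.9).*

*Proof.* A fixed translation changes the law of $\xi^{(T)}$ by $o(1)$ in total variation, so limit points are stationary. By Fatou's lemma they obey Fujii's bound. This gives unit density and $p_\delta(t)=O(t^{-4}\log^2t)$, hence $({\rm L}_1)$.

The same bound makes the squared linear statistics in Montgomery's theorem uniformly integrable, with uniformly small tails. Zeros beyond distance $\sqrt T$ are negligible because $\phi$ decays rapidly. So every limit point has $K(\tau)=|\tau|$ on $(-1,1)$. Apply Theorems 3.7 and 3.8. □

Thus the law $S(\omega)\approx1/(2\pi\omega)$ holds for these limit points on average over low-frequency octaves. The GUE conjecture is not needed.

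## 4. Spectra that violate the form factor approximation

### 4.1. Poissonian pair correlations

**Theorem 4.1.** *There is an ergodic, nondegenerate stationary spectrum with $K\equiv1$ and $v_1<\infty$ such that, for some $c>0$ and all large $L$,*
$$
v_L\ge\frac{cL^2}{\log^2L}.
$$
*Consequently, $\bar F$ is not $O(\tau^\alpha)$ for any $\alpha>-1$.*

*Proof.* Like the cell process of Baddeley and Silverman [22], the spectrum is built from independent cells with Poissonian first and second moments. Here the moments are matched at all dyadic scales within a cell.

*Construction.*—Cut the line by a stationary renewal process into cells of lengths $2^J$, $J\ge6$. Choose its law so that the cell covering the origin has $J\ge j$ with probability $\pi_j=(\log6/\log j)^2$.

Independently for each cell, draw a type $j\in\{0\}\cup\{6,\dots,J+1\}$ with probabilities $q_j$ fixed below. The cell receives $2^J$ levels, except that type $J+1$ receives $2^J\pm2^{J-1}$, with a fair sign. The levels are distributed by successive halvings of dyadic intervals of length $2^i$, for $i=J,\dots,6$:

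- If $i\ne j$, the levels are shared between the two halves as evenly as possible.
- If $i=j$, the interval contains $2^j$ levels. One half, called a *hole*, receives only $j$ of them.

In both cases an independent fair coin assigns the two shares to the two halves. Inside each interval of length $32$, the levels are placed independently and uniformly.

*Form factor.*—For a dyadic subinterval $I$ of the cell, let $H_I$ be the difference between the numbers of levels in its halves. Let $H_0$ be the total number minus $2^J$. Swapping the halves of $I$ preserves the law and reverses $H_I$. It fixes $H_0$ and every other $H_{I'}$ with $|I'|\ge|I|$. These variables are therefore centered and orthogonal.

For $|I|\le32$ the split is binomial, so $\langle H_I^2\rangle=|I|$. For $|I|=2^i\ge64$,
$$
\langle H_I^2\rangle=q_i(2^i-2i)^2+\vartheta_i .
$$
Here $\vartheta_i\in[0,1]$ is the probability that $I$ contains an odd number of levels. It depends only on $q_{i+1},\dots,q_{J+1}$. Put $q_{J+1}=2^{2-J}$ and, recursively,
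$$
q_i=\frac{2^i-\vartheta_i}{(2^i-2i)^2}\in[2^{-i},2^{1-i}] .
$$
These numbers sum to less than one, and $q_0$ takes the rest.

Now $\langle H_0^2\rangle=2^J$ and $\langle H_I^2\rangle=|I|$ for all $I$. Expansion in the Haar basis shows that the first two moment measures in the cell are Poissonian. Cells are independent given the partition, so $K\equiv1$.

*Spacings.*—In a cell of type $j\in[6,J]$, every dyadic interval of length at least $\max(32,2^{j-1}/j)$ contains a level. Its empty intervals thus have length $O(2^j/j)$. In the other types they have bounded length. A spacing meets at most two cells. Computing the sum of squared spacings per unit length gives
$$
\langle s_1^2\rangle\le C+C\sum_j\pi_j\,2^{-j}\,\frac{2^j}j<\infty .
$$

Holes of length $2^{j-1}$ occur at rate at least $\pi_j4^{-j}$. Consider those with $\log_2L+2\le j\le L/2$. Each lies in $[\varepsilon_k,\varepsilon_{k+L}]$ for at least $L/2$ values of $k$. An interval containing such holes has length at least $2L$. Hence $(\varepsilon_{k+L}-\varepsilon_k-L)^2$ is at least a quarter of the sum of their squared lengths. Averaging over $k$,
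$$
v_L\ge\frac L{32}\sum_{\log_2L+2\le j\le L/2}\pi_j\ge\frac{cL^2}{\log^2L}.
$$
Finally, $\bar F=O(\tau^\alpha)$ with $-1<\alpha<0$ would give $v_L=O(L^{1-\alpha})$ by (2.1), a contradiction. □

### 4.2. Equal exponents and different amplitudes

**Theorem 4.2.** *Let $0<\alpha<3$ and $\alpha\ne1$. There is a positive $\kappa\ne1$ such that, for every small $c>0$, two ergodic stationary spectra exist with the following properties. All their spacings lie in $[1/2,3/2]$, and both have $K(\tau)\sim c\tau^\alpha$. One has $F(\tau)\sim\kappa c\tau^\alpha$, and the other has $F(\tau)\sim\kappa^{-1}c\tau^\alpha$.*

*Proof.* Let $g$ be a smooth increasing bijection of $[0,1]$, close to the identity in $C^1$, with $g(1-u)=1-g(u)$. Cut the line by a stationary renewal process into cells of integer length $n$, where
$$
{\rm Prob}(n=m)=b\,m^{-3-\alpha}\quad(m\ge2),
$$
$b$ is small, and $n=1$ otherwise. In each cell, place levels at distances $ng(u_k)$ from its left end, where $u_k=(k-\frac12)/n$ and $k=1,\dots,n$. Their displacements from a picket fence are $d_k=n(g(u_k)-u_k)$.

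*The two statistics.*—The cells form the same renewal process along the energy axis and along the index axis. On these axes, a cell adds to the picket fence a signed measure with Fourier transform, respectively,
$$
a_n(\tau)=\sum_k\big[e(\tau ng(u_k))-e(\tau nu_k)\big],\qquad a_n^*(\tau)=(1-e(\tau))\sum_kd_k\,e(\tau k).
$$
Summing the geometric series over pairs of cells gives, for $0<\tau<1/2$,
$$
K(\tau)=\frac1{\langle n\rangle}\Big\{\langle|a_n|^2\rangle+2\,{\rm Re}\,\frac{\langle\overline{a_n}\,e(\tau n)\rangle\langle a_n\rangle}{1-\langle e(\tau n)\rangle}\Big\}.
$$
The same formula with $a_n^*$ gives $F(\tau)$.

By the symmetry of $g$, both signed measures have zero mass and zero first moment. Hence $|a_n|$ and $|a_n^*|$ are at most $Cn\min(1,n^2\tau^2)$, and their means are $O(\tau^{\min(1+\alpha,2)})$. The denominator is of order $\tau$. The second term is therefore $O(\tau^{\min(1+2\alpha,3)})=o(\tau^\alpha)$.

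As $\tau\to0$ with $n\tau\to\lambda>0$,
$$
\frac{|a_n|}n\to2\pi\lambda\,\big|\widehat{(g^{-1}-{\rm id})}(\lambda)\big|,\qquad\frac{|a_n^*|}n\to2\pi\lambda\,\big|\widehat{(g-{\rm id})}(\lambda)\big|,
$$
where the functions are extended by zero outside $[0,1]$. Define
$$
B(f,h)={\rm Re}\int_0^\infty\lambda^{1-\alpha}\hat f\,\overline{\hat h}\,d\lambda,\qquad\mathcal J(g)=B(g-{\rm id},g-{\rm id}).
$$
Dominated convergence yields
$$
K(\tau)\sim\frac{4\pi^2b}{\langle n\rangle}\,\mathcal J(g^{-1})\,\tau^\alpha,\qquad F(\tau)\sim\frac{4\pi^2b}{\langle n\rangle}\,\mathcal J(g)\,\tau^\alpha .
$$

*Choice of $g$.*—Take $g={\rm id}+\epsilon f$, with $f\in C_c^\infty(0,1)$ odd about $1/2$. Then $g^{-1}-{\rm id}=-\epsilon f+\epsilon^2ff'+O(\epsilon^3)$ in $C^2$. The form $B$ is bounded in the $C^2$ norm on such odd functions. Therefore
$$
\mathcal J(g^{-1})-\mathcal J(g)=-2\epsilon^3B(f,ff')+O(\epsilon^4).
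$$
Let $f(u)=\psi(u)(\sin2\pi ku+\sin4\pi ku)$, where $\psi\ge0$ is a bump function even about $1/2$ and $k$ is a large integer. To leading order, the part of $ff'$ near the frequencies $k$ and $2k$ is $\pi k\psi^2(\sin4\pi ku-\sin2\pi ku)$. Away from these frequencies $\hat f$ decays rapidly. Hence
$$
B(f,ff')=\frac\pi4\,k^{2-\alpha}\big(2^{1-\alpha}-1+o(1)\big)\int\psi^3du ,
$$
which is nonzero for large $k$ because $\alpha\ne1$.

For small $\epsilon$, the ratio $\kappa=\mathcal J(g)/\mathcal J(g^{-1})$ thus differs from $1$. The two spectra are built from $g$ and from $g^{-1}$, with $b$ adjusted in each case to produce $c$. □

### 4.3. Very rigid spectra

**Theorem 4.3.** *(i) For every integer $n\ge3$ there is an ergodic stationary spectrum with $\bar K=O(\tau^{2n-1})$ and $\bar F\ge c\tau^3/\log^2\tau$ for small $\tau$.*

*(ii) There is a (non-ergodic) stationary spectrum with $\bar K=O(\tau^3)$ and $\bar F\ne O(\tau^3)$.*

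*Proof.* (i) Let $x_k=k-\frac12$ for $k=1,\dots,n$. For a small $\epsilon\ne0$, let $x_k+d_k$ be the roots of $\prod_k(x-x_k)=\epsilon$. By Newton's identities, the two sets have the same power sums up to degree $n-1$. In particular,
$$
\sum_kd_k=0,\qquad\sum_kk\,d_k=-\frac12\sum_kd_k^2\ne0 . \tag{4.1}
$$
The two transforms of this pattern, defined as in Section 4.2, satisfy $|a(\tau)|=O(\tau^n)$ and $|a^*(\tau)|\asymp\tau^2$.

Cut a picket fence into cells of length $n$ and shift it uniformly over one cell. Displace the levels of the $i$-th cell by $(d_k)$ whenever $G_i>0$. Here $(G_i)$ is a stationary Gaussian sequence of unit variance, with spectral density proportional to $1/(|\sigma|\log^2|\sigma|)$. Let $\nu$ be the spectral measure of the indicators $\mathbf 1_{G_i>0}$. On $|\sigma|<1/2n$,
$$
\mathsf K(d\sigma)=n^{-2}|a(\sigma)|^2\,\tilde\nu(d\sigma),\qquad\mathsf F(d\sigma)=n^{-2}|a^*(\sigma)|^2\,\tilde\nu(d\sigma),\qquad\tilde\nu(A)=\nu(nA). \tag{4.2}
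$$
The indicators have covariance $(2\pi)^{-1}\arcsin\langle G_0G_i\rangle$, and the arcsine has nonnegative Taylor coefficients. So the finite measure $\nu$ dominates a multiple of the Gaussian spectral measure. Both bounds follow from (4.2).

(ii) Take $d_1,d_2,d_3$ from the case $n=3$, and let $m=2^j$. In the middle of a cell of length $8m$, translate three consecutive groups of $m$ levels by $md_1$, $md_2$ and $md_3$. The power sums up to degree two are preserved, so $|a(\tau)|\le Cm(m\tau)^3$.

The translation opens a gap of order $m$. The displacements of the reordered levels are $O(m)$, obey (4.1), and have a sum of squares of order $m^3$. Hence $|a^*(\tau)|\ge cm^3\tau^2$ when $m\tau$ is small.

Apply this pattern to all cells in the first half of each period of length $R_j$, a large multiple of $16m$, and shift at random. By the analogue of (4.2) and the bounded local density, the resulting spectrum satisfies
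$$
\mathsf K^{(j)}([-\tau,\tau])\le C\min(1,m\tau)^6\quad(\tau\le1),\qquad\mathsf F^{(j)}(\{1/R_j\})\ge c\,(m/R_j)^4 .
$$
Now choose $j\ge1$ at random, with probability proportional to $2^{-4j}$. The mixture has $\mathsf K([-\tau,\tau])=O(\tau^4)$, whereas
$$
\mathsf F(\{1/R\})\ge cR^{-4}\,\#\{j:R_j=R\}.
$$
It remains to keep $R_j$ constant over longer and longer runs of $j$. □

*Discussion.*—Theorems 4.1 and 4.3 show that neither exponent in the kernel $W$ can be improved. Together with Theorem 3.5 they give the exact range. For $\alpha>-1$, the bound $\bar K=O(\tau^\alpha)$ implies $\bar F=O(\tau^\alpha)$ in all stationary spectra of finite spacing variance if and only if $0<\alpha<3$.

The two universality classes of quantum chaos thus stand on different footing. A linear ramp of the form factor alone enforces $1/f$ noise, with the predicted amplitude on logarithmic average. A Poissonian form factor does not enforce $1/f^2$ noise. Once rare macroscopic fluctuations are excluded by $({\rm L}_0)$, it does, and truncation then doubles the amplitude. These conclusions concern low frequencies and band averages. We make no claim that the form factor determines the power spectrum at a fixed frequency.

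## References

[1] A. M. Odlyzko: On the distribution of spacings between zeros of the zeta function. Math. Comput. **48**, 273 (1987).

[2] A. Relaño, J. M. G. Gómez, R. A. Molina, J. Retamosa, and E. Faleiro: Quantum chaos and $1/f$ noise. Phys. Rev. Lett. **89**, 244102 (2002).

[3] J. M. G. Gómez, A. Relaño, J. Retamosa, E. Faleiro, L. Salasnich, M. Vraničar, and M. Robnik: $1/f^\alpha$ noise in spectral fluctuations of quantum systems. Phys. Rev. Lett. **94**, 084101 (2005).

[4] E. Faleiro, J. M. G. Gómez, R. A. Molina, L. Muñoz, A. Relaño, and J. Retamosa: Theoretical derivation of $1/f$ noise in quantum chaos. Phys. Rev. Lett. **93**, 244101 (2004).

[5] L. A. Pachón, A. Relaño, B. Peropadre, and A. Aspuru-Guzik: Origin of the $1/f^\alpha$ spectral noise in chaotic and regular quantum systems. Phys. Rev. E **98**, 042213 (2018).

[6] R. Riser, V. Al. Osipov, and E. Kanzieper: Power spectrum of long eigenlevel sequences in quantum chaotic systems. Phys. Rev. Lett. **118**, 204101 (2017).

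[7] R. Riser, V. Al. Osipov, and E. Kanzieper: Nonperturbative theory of power spectrum in complex systems. Ann. Phys. **413**, 168065 (2020).

[8] R. Riser and E. Kanzieper: Power spectrum and form factor in random diagonal matrices and integrable billiards. arXiv:2011.02210.

[9] P. J. Forrester and N. S. Witte: Power spectra of Dyson's circular ensembles. arXiv:2408.15571.

[10] D. R. Cox and P. A. W. Lewis: *The Statistical Analysis of Series of Events* (Methuen, London, 1966).

[11] W. Vervaat: Functional central limit theorems for processes with positive drift and their inverses. Z. Wahrsch. Verw. Gebiete **23**, 245 (1972).

[12] D. J. Daley, T. Rolski, and R. Vesilo: Long-range dependent point processes and their Palm–Khinchin distributions. Adv. Appl. Probab. **32**, 1051 (2000).

[13] A. Gabrielli: Point processes and stochastic displacement fields. Phys. Rev. E **70**, 066131 (2004).

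[14] R. Lachièze-Rey: Hyperuniform random measures, transport and rigidity. arXiv:2510.18392.

[15] D. Geman and J. Horowitz: Remarks on Palm measures. Ann. Inst. H. Poincaré B **9**, 215 (1973).

[16] D. J. Daley and D. Vere-Jones: *An Introduction to the Theory of Point Processes*, Vols. I and II, 2nd edn (Springer, New York, 2003 and 2008).

[17] W. J. LeVeque: An inequality connected with Weyl's criterion for uniform distribution. Proc. Sympos. Pure Math. **8**, 22 (1965).

[18] J. B. French, P. A. Mello, and A. Pandey: Statistical properties of many-particle spectra. II. Two-point correlations and fluctuations. Ann. Phys. **113**, 277 (1978).

[19] P. Tian, R. Riser, and E. Kanzieper: On the asymptotic duality of spectral variances in random matrix theory and the "1/6" formula. J. Math. Phys. **67**, 123501 (2026).

[20] A. Fujii: On the zeros of Dirichlet $L$-functions. I. Trans. Amer. Math. Soc. **196**, 225 (1974).

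[21] H. L. Montgomery: The pair correlation of zeros of the zeta function. Proc. Sympos. Pure Math. **24**, 181 (1973).

[22] A. J. Baddeley and B. W. Silverman: A cautionary example on the use of second-order methods for analyzing point patterns. Biometrics **40**, 1089 (1984).
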